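# When Does a Better Fleet of Crowdsource Vehicles Give a Fresher High-definition Map?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company that crowdsources a high-definition map trades the age of the map against its payments to vehicles. Ye, Luo, Liu and Huang observed numerically that the optimal recruitment thresholds can move in unexpected directions when the fleet changes. We ask whether the surprise reaches the map itself: can more frequent, cheaper or more capable vehicles make an optimally maintained map staler?

We answer this for one location in continuous time, with finitely many Poisson vehicle types and a differentiable, convex, log-concave age loss $f$. Staleness is the long-run average of a continuous nondecreasing function $\varphi$ of the age. Both functions vanish at zero and grow at most polynomially. We prove that no improvement of the fleet increases staleness if and only if $\varphi/f'$ is nondecreasing and $\bar\varphi'/f'$ is nonincreasing, where $\bar\varphi$ is the running mean of $\varphi$. Under the square loss, the $k$-th moment of the age has this guarantee exactly when $1\le k\le2$. Among the convex losses considered, only the square loss protects both the mean and the mean-square age. For each fixed pair of fleets, the strict moment comparisons carry over to the slotted square-loss model once the slots are short enough.

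## I. Introduction

The dynamic layer of a high-definition (HD) map goes out of date quickly, and passing vehicles offer an inexpensive way to refresh it. These vehicles differ in how often they come, what they cost, and how likely their data are to be usable. Ye, Luo, Liu and Huang [1] model a company that chooses which vehicle types to recruit as the age of information (AoI) grows. The company minimizes a square AoI loss plus payments, and its optimal policy is described by age thresholds.

A central message of [1] is that these thresholds behave strangely. In its experiments, recruitment sometimes starts earlier after a rise in arrival probability, operational cost or sensing capability. Drivers, however, never see the thresholds. They see the age of the map. This leads to our question: **when the fleet improves and the company re-optimizes, must the map become fresher?**

The company's total cost certainly cannot rise. But the company may spend the improvement on lower payments and accept an older map. Indeed, we show that in continuous time extra traffic postpones every threshold. The direct benefit and the company's response thus pull in opposite directions, and the winner depends on how staleness is measured.

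We work with Poisson arrivals in continuous time, an extension proposed in [1], and allow any finite number of types. Our contributions are as follows.

- *Threshold Analysis:* For every convex loss satisfying Assumption 2, we determine how each threshold responds to each vehicle parameter (Theorem 1).
- *An Exact Criterion for Freshness:* If the loss is also log-concave, we characterize all continuous, polynomially bounded staleness metrics that a better fleet can never worsen (Theorem 2). The criterion assumes nothing about how costs and capabilities are distributed across types.
- *The Role of the Square Loss:* Under the square loss, the protected moments are exactly those of order $1\le k\le2$. Only multiples of this loss protect both endpoints, and no loss satisfying Assumption 2 protects a pure tail metric (Corollaries 1 and 2).
- *Consequences for the Slotted Model:* The moment comparisons hold for fixed fleets and sufficiently short slots (Theorem 3). With long slots, every moment can worsen.

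## II. Related Works

Two lines of research bear on our question: AoI control with costly updates, and comparative statics of optimal decisions.

In AoI control, Sun *et al.* showed that deliberate waiting can improve freshness [3]. Wang and Duan designed dynamic prices for randomly arriving contributors [4]. Saurav and Vaze studied threshold policies for randomly arriving updates with a common transmission cost [5]. Closest to us are [1] and its extension to many types [2], which establish the threshold structure and give algorithms to compute it. The threshold structure in Theorem 1 is the continuous-time counterpart of theirs. To our knowledge, earlier work does not determine how the optimal age distribution responds to the fleet.

In comparative statics, the lattice methods of Topkis [6] and Milgrom and Shannon [7] give conditions under which optimal decisions move monotonically. Knowing the direction of the decisions is not enough here, because they work against the direct effect. The nearest analogue we know is in job search. There, more frequent offers can lengthen unemployment, and this is ruled out by shape conditions on the offer distribution, such as log-concavity [8], [9]. Our offer distribution is unrestricted, and the acceptance rule changes with age. We obtain a necessary and sufficient condition on the quantity being measured.

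## III. System Model

Section III-A describes the vehicles, Section III-B the company's objective, and Section III-C the property that we characterize.

### A. Overview of crowdsourcing in continuous time

A company maintains the map at one location. A *fleet* $\mathcal F$ consists of $n\ge1$ vehicle types. Type $i$ has arrival rate $p_i>0$, operational cost $c_i>0$ and sensing capability $r_i\in(0,1]$.

**Assumption 1.** The types arrive as independent Poisson processes. A recruited type-$i$ vehicle is paid $c_i$ and, independently of everything else, delivers qualified data with probability $r_i$.

The age grows at unit speed and drops to zero when qualified data arrive. A type matters only through its rate of qualified data and its cost-effectiveness [1]:
$$\lambda_i=p_ir_i,\qquad \eta_i=c_i/r_i .$$

### B. Company's cost function

At age $t$, the company incurs AoI loss at rate $f(t)$.

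**Assumption 2.** The loss $f$ is convex, continuously differentiable and polynomially bounded on $[0,\infty)$, with $f(0)=0$ and $f'>0$ on $(0,\infty)$.

The choice in [1] corresponds to $f(t)=\frac{\beta}{1-\beta}t^2$, where $\beta$ is the weight on freshness. Assumptions 1 and 2 are in force throughout the continuous-time analysis.

A policy $a$ recruits an arriving type-$i$ vehicle at age $t$ with probability $a_i(t)$, a measurable function of $t$. The time $T$ between updates then has hazard rate and survival function
$$\lambda(t)=\sum_i\lambda_ia_i(t),\qquad S(t)=\exp\Big(-\int_0^t\lambda\Big).$$
The company minimizes the average cost
$$J(a)=\frac{\int_0^\infty\big(f+\sum_i\lambda_i\eta_ia_i\big)S}{\int_0^\infty S},$$
taken to be infinite if the numerator diverges. The long-run age $X$ has density $\pi=S/\mu$, where $\mu=\mathbb ET$.

### C. Problem Formulation

**Definition 1.** The *supply curve* of a fleet is $\Lambda(y)=\sum_{i:\eta_i\le y}\lambda_i$. A fleet $\tilde{\mathcal F}$ is *better* than $\mathcal F$ if $\tilde\Lambda\ge\Lambda$ everywhere and $\tilde\Lambda\ne\Lambda$.

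Adding a type, raising some $p_i$ or $r_i$, or lowering some $c_i$ each gives a better fleet.

**Definition 2.** A *staleness metric* is a continuous, nondecreasing, polynomially bounded function $\varphi\not\equiv0$ on $[0,\infty)$ with $\varphi(0)=0$. Let $A_\varphi(\mathcal F)=\mathbb E\varphi(X)$ under the policy that minimizes $J$. The metric is *protected* if $A_\varphi(\tilde{\mathcal F})\le A_\varphi(\mathcal F)$ whenever $\tilde{\mathcal F}$ is better than $\mathcal F$.

The company always optimizes with $f$. The metric $\varphi$ is how an observer judges the outcome, and it may equal $f$. Our problem is to find all protected metrics.

## IV. Main Results

Section IV-A treats the thresholds, Section IV-B the freshness of the map, and Section IV-C the slotted model. All proofs are in the appendices.

### A. Characterization of the thresholds

**Theorem 1.** *The optimal policy is unique up to null sets. It recruits type $i$ exactly at ages $t\ge\delta_i$, where the thresholds $\delta_i\in(0,\infty)$ are ordered as the $\eta_i$ are. If the $\eta_i$ are distinct, the partial derivatives of the thresholds have the following strict signs.*

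| Parameter | Own threshold $\delta_i$ | Every other threshold $\delta_j$ |
|---|---|---|
| Arrival rate $p_i$ | $+$ | $+$ |
| Operational cost $c_i$ | $+$ | $-$ |
| Sensing capability $r_i$ | both signs occur for $f=t^2$ | $+$ |

The table sorts out the three effects reported in [1]. A higher cost always advances the recruitment of the other types. A higher capability can advance only the recruitment of the improved type. More frequent arrivals never advance recruitment in continuous time.

**Insight 1.** The company answers any improvement in one type by waiting longer before recruiting each of the others.

### B. Characterization of the protected metrics

We now decide when this extra waiting can outweigh the improvement. Write $\bar\varphi(t)=\frac1t\int_0^t\varphi$, and consider two conditions on $(0,\infty)$:

- **(C1)** $\varphi/f'$ is nondecreasing.
- **(C2)** $\bar\varphi'/f'$ is nonincreasing.

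**Theorem 2.**

1. *Every protected metric satisfies (C1) and (C2). If (C2) fails, there is a two-type fleet in which lowering one operational cost strictly raises $A_\varphi$. If (C1) fails, there is such a fleet with three types.*
2. *If $f$ is log-concave on $(0,\infty)$, every metric satisfying (C1) and (C2) is protected. In fact, every better fleet has strictly smaller $A_\varphi$.*

**Corollary 1.** *Let $f$ be a positive multiple of $t^d$ with $d\ge1$, and let $k>0$. The metric $t^k$ is protected if and only if*
$$d-1\le k\le d .$$

Under the square loss, a better fleet therefore always lowers the mean age and the mean-square age. Neither endpoint can be moved.

**Corollary 2.** *For every loss satisfying Assumption 2:*

1. *The metrics $t$ and $t^2$ are both protected if and only if $f$ is a multiple of $t^2$.*
2. *No metric that vanishes near zero is protected. This includes the excess age $(t-x)^+$ over any deadline $x>0$.*
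3. *The loss $f$ itself is protected if and only if $f$ is log-concave and $\bar f'/f'$ is nonincreasing.*

For example, the losses $t^d$ and $t+t^2$ protect themselves. Under $\sqrt{1+t^2}-1$ or $t+t^6$, cheaper vehicles can raise the very AoI loss that appears in the company's objective.

The proof identifies one mechanism behind each condition.

**Insight 2.** A cheap but sparse type lets the company postpone a dependable one. Some update intervals become short, while the longest ones become longer. Condition (C2) excludes metrics that grow fast enough to be hurt by this trade.

**Insight 3.** A cheaper type of last resort lets the company postpone the type used before it. Extreme ages become rarer, while moderate ages become more common. Condition (C1) excludes metrics that grow too slowly to benefit from this trade.

For log-concave losses, Theorem 2 says that a metric surviving these two tests survives every improvement of every fleet.

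### C. Consequences for the slotted model

With long slots, no moment is protected in the model of [1]. Take $\beta=1/2$, $p_L=p_H=r_H=1$, $r_L=1/2$ and $c_H=0.9$, and omit the common factor $1/2$ from all costs.

- If $c_L=0.8$, action $H$ costs $0.9$ per slot and every other action costs at least $1$. The optimal age is therefore always $1$.
- If $c_L=0.1$, playing $L$ and then $H$ has average cost $(0.1+0.5+0.45)/1.5=0.7$. The optimal policy therefore does not recruit the High type at age $1$, and larger ages occur with positive frequency.

Short slots remove this effect. Given a fleet and a small $\epsilon>0$, consider the slotted square-loss model with arrival probabilities $\epsilon p_i$ and $\beta/(1-\beta)=\epsilon^3$. Take an optimal deterministic stationary policy whose success probability is nondecreasing in the age. Such policies are provided by [1, Theorem 1] for two types and by [2, Theorem 1 and Proposition 1] for any number. These papers charge slightly different square losses within a slot, and either convention may be used here. Let $X_\epsilon$ be $\epsilon$ times the long-run age.

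**Theorem 3.** *For every fleet and every $k>0$, $\mathbb EX_\epsilon^k\to\mathbb EX^k$ as $\epsilon\to0$, where $X$ is the optimal age for $f=t^2$. Consequently:*

1. *If $1\le k\le2$, the better of two fixed fleets has the smaller $k$-th moment for all sufficiently small $\epsilon$.*
2. *For every other $k>0$, some fixed pair of fleets has the reverse inequality for all sufficiently small $\epsilon$.*

## V. Numerical Results

We illustrate Insight 2 with closed-form values for $f=t^2$. The original fleet has one dependable type, with a very large rate and $\eta=4/e-1$. The better fleet adds a nearly free type with $\lambda=1$.

In the limit of infinite rate and zero cost, Lemma 1 below gives both age distributions. Originally, $X$ is uniform on $[0,\delta_0]$, where $\delta_0=(3\eta/2)^{1/3}\approx0.891$. Afterwards, the dependable type is postponed to age $1$, and $X$ has density proportional to $e^{-t}$ on $[0,1]$.

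| Quantity | Original fleet | Better fleet | Change |
|---|---|---|---|
| Average cost | 0.794 | 0.528 | $-33.4\%$ |
| $\mathbb EX$ | 0.445 | 0.418 | $-6.2\%$ |
| $\mathbb EX^2$ | 0.265 | 0.254 | $-4.0\%$ |
| $\mathbb EX^3$ | 0.177 | 0.180 | $+1.9\%$ |
| $\mathbb EX^4$ | 0.126 | 0.139 | $+10.3\%$ |
| $\Pr(X>\delta_0)$ | 0 | 0.067 | |

The first two moments fall, in line with Corollary 1. Yet for $6.7\%$ of the time, the map is now older than it ever was before.

## VI. Conclusion and Future Work

For Poisson arrivals and convex, log-concave losses satisfying Assumption 2, we determined exactly which staleness metrics must improve with the fleet. The square loss protects the mean and mean-square age, but no higher moment. A company with a requirement on extreme staleness should therefore recheck that requirement even when its fleet gets better.

Two questions remain. For convex losses that are not log-concave, we proved that (C1) and (C2) are necessary, but we have no general sufficiency criterion. It would also be useful to know which guarantees survive under Markov-modulated traffic.

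## VII. Appendices: Proofs of Main Results

### A. Preliminaries

We repeatedly use Chebyshev's association inequality. Two nondecreasing functions of one random variable have nonnegative covariance, and the sign reverses if one function is nonincreasing. The covariance is positive if both functions are strictly increasing and the variable is not constant.

We allow types with $\lambda_i=0$, provided that $\bar\lambda=\sum_i\lambda_i>0$. For any finite thresholds, the hazard $\lambda(t)=\sum_i\lambda_i\mathbf 1\{t\ge\delta_i\}$ is nondecreasing and $S$ has an exponential tail. Define
$$h(t)=\int_0^t\frac1{S(s)}\int_s^\infty f'(v)S(v)\,dv\,ds. \tag{1}$$
Also put $G(t)=\Pr(X>t)$ and
$$K(s,t)=\operatorname{Cov}\big(\mathbf 1\{X>s\},\mathbf 1\{X>t\}\big)=G(\max\{s,t\})\big(1-G(\min\{s,t\})\big).$$
Since $\int_s^\infty\lambda\pi=\pi(s)$, we have
$$\sum_j\lambda_jK(s,\delta_j)=\operatorname{Cov}\big(\mathbf 1\{X>s\},\lambda(X)\big)=\pi(s)-\pi(0)G(s). \tag{2}$$

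**Lemma 1.** *The function $h$ is an increasing bijection of $[0,\infty)$ with $h'>0$. For every fleet, exactly one threshold vector satisfies $h(\delta_i)=\eta_i$ for all $i$. It gives the unique optimal policy, up to null sets and zero-rate types. The optimal cost is $h'(0)=\mathbb Ef(T)$.*

*Proof.* See Appendix A.

Lemma 1 has two useful consequences. Types with equal $\eta_i$ can be merged. Also, given the rates, *any* positive thresholds are optimal for some fleet, namely the one with $\eta_i=h(\delta_i)$.

**Lemma 2.** *If the $\eta_i$ are distinct, the optimal thresholds are continuously differentiable in the parameters, and*
$$\pi(\delta_j)h'(\delta_j)\frac{\partial\delta_j}{\partial\lambda_i}=\int_{\delta_i}^\infty K(\delta_j,s)h'(s)\,ds, \tag{3}$$
$$\pi(\delta_j)h'(\delta_j)\frac{\partial\delta_j}{\partial\eta_i}=\pi(\delta_j)\mathbf 1\{i=j\}-\lambda_iK(\delta_i,\delta_j). \tag{4}$$

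*Proof.* See Appendix B.

For a metric $\varphi$ and a threshold policy, write $A=\mathbb E\varphi(X)$ and define
$$z(t)=\frac{\mathbb E[\varphi(X)-A\mid X>t]}{\mathbb E[f'(X)\mid X>t]},\qquad w(s)=\pi(s)z(s)-\sum_j\lambda_jK(s,\delta_j)z(\delta_j). \tag{5}$$
Both functions are continuous, and $z\ge0$ because $\varphi$ is nondecreasing.

**Lemma 3.** *If the $\eta_i$ are distinct, then, with the thresholds re-optimized,*
$$\frac{\partial A_\varphi}{\partial\lambda_i}=-\int_{\delta_i}^\infty w(s)h'(s)\,ds .$$

*Proof.* See Appendix C.

### B. Proof of Theorem 1

Lemma 1 gives the structure of the policy. Since $K>0$ on $(0,\infty)^2$, the right side of (3) is positive, and the right side of (4) is negative for $j\ne i$. For $j=i$ it is positive, because
$$\pi(\delta_i)=\int_{\delta_i}^\infty\lambda\pi\ge\lambda_iG(\delta_i)>\lambda_iK(\delta_i,\delta_i).$$
The five definite signs now follow from $\lambda_i=p_ir_i$ and $\eta_i=c_i/r_i$.

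For the remaining entry, take one type and $f=t^2$, and put $m=1/(pr)$. Equation (1) gives $\eta=\frac23\big((\delta+m)^3-m^3\big)$, so
$$\delta=\big(m^3+3c/(2r)\big)^{1/3}-m .$$
This is positive and tends to $0$ as $r\to0$, so it increases somewhere in $r$. As $p\to\infty$, it tends to $(3c/(2r))^{1/3}$. For large $p$, it therefore also decreases somewhere in $r$. ∎

### C. Proof of Theorem 2, part 1

Suppose that $w(s)<0$ for some fleet with distinct thresholds and some $s>0$. Choose $0<s_1<s_2$, different from all thresholds, with $w<0$ on $[s_1,s_2]$. Add a type of small rate $\epsilon$, with cost-effectiveness either $h(s_1)$ or $h(s_2)$. By Lemma 3, the value of $A_\varphi$ for the cheaper choice exceeds that for the dearer choice by
$$-\epsilon\int_{s_1}^{s_2}wh'+o(\epsilon)>0 .$$
It therefore suffices to derive (C2) from $w\ge0$ for all one-type fleets, and (C1) from $w\ge0$ for all two-type fleets. By Lemma 1, we may choose rates and thresholds freely.

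*Condition (C2).* Take one type with threshold $\tau$ and rate $L$, and let $0<s<\tau$. Then $\pi(s)=LG(\tau)=1/\mu$ and $1-G(s)=s/\mu$. Hence
$$w(s)=\frac s\mu\Big(\frac{z(s)}s-\frac{z(\tau)}\mu\Big).$$
As $L\to\infty$, we have $\mu\to\tau$, $A\to\bar\varphi(\tau)$, and
$$\frac{z(s)}s\to\frac{\bar\varphi(\tau)-\bar\varphi(s)}{f(\tau)-f(s)},\qquad \frac{z(\tau)}\mu\to\frac{\varphi(\tau)-\bar\varphi(\tau)}{\tau f'(\tau)}=\frac{\bar\varphi'(\tau)}{f'(\tau)} .$$
Thus $w\ge0$ forces $F=\bar\varphi\circ f^{-1}$ to satisfy
$$F'(y)\le\frac{F(y)-F(x)}{y-x}\qquad(0<x<y).$$
This inequality says that the chord slope on the right is nonincreasing in $y$. The slope is therefore at most $F'(x)$. So $F'$ is nonincreasing, which is (C2).

*Condition (C1).* Fix $0<\tau<s$. Take two types with thresholds $1/L$ and $\tau$, and rates $L$ and $L^2$ respectively. For large $L$, we have $\pi(s)=(L+L^2)G(s)$. Dropping the nonpositive contribution of the first type in (5) gives
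$$\frac{w(s)}{L^2G(s)}\le\Big(1+\frac1L\Big)z(s)-\big(1-G(\tau)\big)z(\tau).$$
Since $\pi(t)\le L\min\{1,e^{1-Lt}\}$, both $A$ and $G(\tau)$ tend to $0$ as $L\to\infty$. For $t\ge\tau$, the excess $X-t$ given $X>t$ is exponential with rate $L+L^2$. Hence $z(t)\to\varphi(t)/f'(t)$. So $w\ge0$ forces $\varphi(s)/f'(s)\ge\varphi(\tau)/f'(\tau)$, which is (C1). ∎

### D. Proof of Theorem 2, part 2

Steps 1–4 show that $w(s)>0$ for every threshold policy and every $s>0$. Step 5 integrates this inequality.

**Step 1: $z$ is nondecreasing.** By (C1), convexity of $f$ and $A\ge0$, the function $(\varphi-A)/f'$ is nondecreasing. The value $z(t)$ is its average over $(t,\infty)$ with weight $f'S$. Hence $z$ is nondecreasing, for any thresholds.

**Step 2: Removing the thresholds below $s$.** Fix $s>0$. Consider the policy with thresholds $\delta_j^\circ=\max\{\delta_j,s\}$, and mark its quantities with $\circ$. Then
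$$S^\circ(t)=\frac{S(t)}{S(\min\{t,s\})},\qquad \mu^\circ=s+\frac{G(s)}{\pi(s)} .$$
Define
$$\nu_j=\lambda_j\int_{\delta_j^\circ}^\infty S^\circ=\frac{\lambda_jG(\delta_j^\circ)}{\pi(s)} .$$
These weights sum to $\int_0^\infty\lambda^\circ S^\circ=1$. By (2),
$$w(s)=\pi(0)G(s)z(s)+\sum_j\lambda_jK(s,\delta_j)\big(z(s)-z(\delta_j)\big).$$
The terms with $\delta_j\le s$ are nonnegative by Step 1. The other terms sum to
$$-\big(1-G(s)\big)\pi(s)\sum_j\nu_j\big(z(\delta_j^\circ)-z(s)\big).$$
The last sum is nonnegative, and $1-G(s)\le\pi(0)s$. Therefore
$$w(s)\ge\pi(0)\pi(s)\Big(\mu^\circ z(s)-s\sum_j\nu_jz(\delta_j^\circ)\Big). \tag{6}$$

Since $S^\circ/S$ is nondecreasing, Chebyshev's inequality gives $A^\circ\ge A$. For $t\ge s$, the two policies have the same conditional age law given that the age exceeds $t$. Thus
$$z(t)=z^\circ(t)+\frac{A^\circ-A}{\mathbb E[f'(X)\mid X>t]} .$$
The added term is nonnegative and nonincreasing in $t$. Because $\mu^\circ\ge s$, its contribution to the bracket in (6) is nonnegative. It is therefore enough to show that this bracket is positive with $z^\circ$ in place of $z$.

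We now drop the mark $\circ$. All thresholds are at least $s$, so $T>s$ almost surely. Our goal is
$$\sum_j\nu_jz(\delta_j)<\frac{\mu z(s)}s. \tag{7}$$

**Step 3: Passing to the update interval.** The density of $T$ is $\sum_j\lambda_j\mathbf 1\{t\ge\delta_j\}S(t)$. So the law of $T$ is the mixture, with weights $\nu_j$, of the laws of $X$ given $X>\delta_j$.

Both $z(t)$ and $\mathbb E[f'(X)\mid X>t]$ are nondecreasing. Chebyshev's inequality for the weights $\nu_j$ gives
$$\Big(\sum_j\nu_jz(\delta_j)\Big)\mathbb Ef'(T)\le\sum_j\nu_j\,\mathbb E[\varphi(X)-A\mid X>\delta_j]=\mathbb E\varphi(T)-A. \tag{8}$$

For $t\ge s$, put
$$U(t)=f(t)-f(s),\qquad q(t)=t\big(\bar\varphi(t)-\bar\varphi(s)\big).$$
Then $q'=\varphi-\bar\varphi(s)$. Since $A=\mathbb E[T\bar\varphi(T)]/\mu$, we also have $A-\bar\varphi(s)=\mathbb Eq(T)/\mu$. Because $S=1$ on $[0,s]$,
$$\int_s^\infty(\varphi-A)S=s\big(A-\bar\varphi(s)\big),\qquad \int_s^\infty f'S=\mathbb EU(T).$$
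Consequently,
$$\frac{\mu z(s)}s=\frac{\mathbb Eq(T)}{\mathbb EU(T)},\qquad \mathbb E\varphi(T)-A=\mathbb Eq'(T)-\frac{\mathbb Eq(T)}\mu .$$
By (8), inequality (7) follows once we prove
$$\mathbb Eq'(T)<\Big(\frac1\mu+\frac{\mathbb EU'(T)}{\mathbb EU(T)}\Big)\mathbb Eq(T). \tag{9}$$

**Step 4: Proof of (9).** For $b\in(s,\infty]$, let $q_b(t)=t\,U(\min\{t,b\})$. We first prove (9) for these functions.

For $b=\infty$, we have $q_\infty'=U+tU'$. Since $U$ is strictly increasing,
$$\mathbb EU(T)<\frac{\mathbb E[TU(T)]}\mu .$$
Log-concavity of $f$ implies that
$$\frac{U'}U=\frac{f'}f\cdot\frac f{f-f(s)}$$
is nonincreasing on $(s,\infty)$. Chebyshev's inequality, under the law of $T$ weighted by $U$, gives
$$\mathbb E[TU'(T)]\le\mathbb E[TU(T)]\,\frac{\mathbb EU'(T)}{\mathbb EU(T)} .$$
Adding the two estimates yields
$$\gamma:=\frac{\mathbb Eq_\infty'(T)}{\mathbb Eq_\infty(T)}<\frac1\mu+\frac{\mathbb EU'(T)}{\mathbb EU(T)}. \tag{10}$$

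For finite $b$, the ratio $q_b'/q_\infty'$ equals $1$ on $(s,b)$ and $U(b)/(U+tU')$ on $(b,\infty)$. It is nonincreasing because $f$ is increasing and convex. Since $q_b(s)=0$,
$$\mathbb Eq_b(T)=\int_s^\infty q_b'S,\qquad \mathbb Eq_b'(T)=\int_s^\infty q_b'\lambda S .$$
The hazard $\lambda$ is nondecreasing. Applying Chebyshev's inequality to $\lambda$ and $q_b'/q_\infty'$, with weight $q_\infty'S$, gives
$$\mathbb Eq_b'(T)\le\gamma\,\mathbb Eq_b(T). \tag{11}$$

By (C2), the continuous nonnegative function $\bar\varphi'/f'$ is nonincreasing. On $[s,\infty)$ it therefore equals $\omega((t,\infty])$ for a finite measure $\omega$ on $(s,\infty]$. Integration gives $q=\int q_b\,\omega(db)$, and the same identity holds for the derivatives almost everywhere. So (11) implies $\mathbb Eq'(T)\le\gamma\,\mathbb Eq(T)$.

Finally, $\varphi>\bar\varphi$ wherever $\varphi>0$. Hence $q$ is nonnegative and eventually positive, and $\mathbb Eq(T)>0$. Together with (10), this proves (9), and so $w(s)>0$.

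**Step 5: Comparing two fleets.** Let $\tilde{\mathcal F}$ be better than $\mathcal F$. List the distinct cost-effectiveness values of both fleets, giving rate zero to a value that a fleet lacks. Interpolate the rates as $(1-\theta)\lambda_i+\theta\tilde\lambda_i$ for $\theta\in[0,1]$.

Along this path, $s\ge\delta_i$ is equivalent to $h(s)\ge\eta_i$. Lemma 3 therefore gives
$$\frac{dA_\varphi}{d\theta}=-\int_0^\infty w(s)h'(s)\,(\tilde\Lambda-\Lambda)(h(s))\,ds .$$
The step function $\tilde\Lambda-\Lambda$ is nonnegative, and it is positive on an interval. Since $h$ is onto, the derivative is negative. ∎

### E. Proofs of Corollaries 1 and 2

Powers are log-concave. For $f\propto t^d$ and $\varphi=t^k$, we have $\varphi/f'\propto t^{k-d+1}$ and $\bar\varphi'/f'\propto t^{k-d}$. This proves Corollary 1.

For Corollary 2, we take the parts in order.

1. Condition (C1) for $\varphi=t$ makes $t/f'(t)$ nondecreasing. Condition (C2) for $\varphi=t^2$ makes it nonincreasing. So $f'\propto t$. The converse is Corollary 1.
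2. If $\varphi$ vanishes near zero, so does the nonnegative function $\bar\varphi'/f'$. Condition (C2) would make it vanish everywhere, which forces $\varphi\equiv0$.
3. For $\varphi=f$, condition (C1) is exactly log-concavity of $f$. The two parts of Theorem 2 then give the two directions. ∎

### F. Proof of Theorem 3

Let $a_i^\epsilon(t)\in\{0,1\}$ be the slotted decision at age $\lceil t/\epsilon\rceil$. Let $S^\epsilon(t)$ be the probability that an update cycle reaches that age. After division by $(1-\beta)\epsilon$, the slotted average cost is
$$\frac{\int_0^\infty\big(t^2+\sum_i\lambda_i\eta_ia_i^\epsilon(t)+O(\epsilon)(1+t^2)\big)S^\epsilon(t)\,dt}{\int_0^\infty S^\epsilon(t)\,dt}.$$
Rounding the continuous-time optimal thresholds to slots shows that its limit superior is at most $\min J$.

Every sequence $\epsilon\to0$ has a subsequence along which $a^\epsilon$ converges weak-* in $L^\infty$ to a policy $a$. Since $-\ln(1-\epsilon\lambda_i)=\epsilon\lambda_i+O(\epsilon^2)$, the functions $S^\epsilon$ converge locally uniformly to the survival function of $a$. This limit is not identically $1$, as otherwise the scaled costs would diverge.

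Hence $S^\epsilon(t_0)$ stays bounded away from $1$ for some $t_0$. The success probability is nondecreasing in the age, so $S^\epsilon(t)\le Ce^{-t/C}$ for a constant $C$ and all small $\epsilon$ in the subsequence. It follows that the scaled costs and all age moments converge to those of $a$.

Thus $a$ is optimal, and Lemma 1 identifies it uniquely. The moments therefore converge as $\epsilon\to0$. The two consequences follow from Corollary 1 and the strict inequalities in Theorem 2. ∎

## Appendix A: Proof of Lemma 1

*Existence.* For any thresholds, $S(t+u)/S(t)\ge e^{-\bar\lambda u}$. By convexity of $f$,
$$h'(t)\ge\kappa:=\int_0^\infty f'(u)e^{-\bar\lambda u}du>0 .$$
Consider the continuous map $\delta\mapsto(h(\delta_i)-\eta_i)_i$ on the box $\prod_i[0,\eta_i/\kappa]$. Its $i$-th component is negative on the face $\delta_i=0$ and nonnegative on the opposite face. The Poincaré–Miranda theorem [10] states that a continuous map with these boundary signs has a zero. All coordinates of this zero are positive.

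*Optimality and uniqueness.* Fix such a zero. Put $g=h'(0)=\mathbb Ef(T)$ and $\Psi(y)=\sum_i\lambda_i(y-\eta_i)^+$. Away from the thresholds, (1) gives
$$h''=-f'+\lambda h'=\big(-f+\Psi(h)\big)' .$$
Since $h'$ is continuous, it follows that
$$h'=g-f+\Psi(h). \tag{12}$$

Let $a$ be any policy of finite cost, with survival function $S_a$. For large $t$, we have $h(t)=C+\int_0^\infty f(t+u)e^{-\bar\lambda u}du$ for a constant $C$. Therefore
$$0\le S_a(t)h(t)\le|C|S_a(t)+\int_t^\infty fS_a\to0 .$$
Integrating $(S_ah)'$ over $(0,\infty)$ and using (12) gives
$$\big(J(a)-g\big)\int_0^\infty S_a=\int_0^\infty S_a\sum_i\lambda_i\big[(h-\eta_i)^+-a_i(h-\eta_i)\big]\ge0 .$$
Equality holds exactly when $a_i=\mathbf 1\{t\ge\delta_i\}$ almost everywhere for each type of positive rate. These thresholds are thus unique. They determine $h$, which in turn determines the thresholds of the zero-rate types. ∎

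## Appendix B: Proof of Lemma 2

For arbitrary positive thresholds with average cost $J$, define the relative value
$$H(t)=\frac1{S(t)}\int_t^\infty\Big(f(v)+\sum_i\lambda_i\eta_i\mathbf 1\{v\ge\delta_i\}-J\Big)S(v)\,dv .$$
It is polynomially bounded, satisfies $H(0)=0$, and solves
$$H'=J-f+\sum_i\lambda_i\mathbf 1\{t\ge\delta_i\}(H-\eta_i). \tag{13}$$

At the optimum, (12) shows that $H=h$. Conversely, suppose that $H(\delta_j)=\eta_j$ for all $j$. Then $H'$ is continuous, $(SH')'=-f'S$ away from the thresholds, and $SH'\to0$. Hence $H=h$ again.

The optimal thresholds are therefore the solution of the equations $H(\delta_j)-\eta_j=0$. Near distinct thresholds, these equations are continuously differentiable in $(\delta,\lambda,\eta)$.

Perturb $(\delta,\lambda,\eta)$ away from the optimum, and mark the new quantities with a tilde. Put
$$e(t)=\sum_i\Big[\tilde\lambda_i\mathbf 1\{t\ge\tilde\delta_i\}\big(h(t)-\tilde\eta_i\big)-\lambda_i\mathbf 1\{t\ge\delta_i\}\big(h(t)-\eta_i\big)\Big].$$
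Subtracting the two versions of (13) gives $\big(\tilde\pi(\tilde H-h)\big)'=\tilde\pi(\tilde J-J+e)$. Integrating first over $(0,\infty)$ and then over $(t,\infty)$ yields
$$\tilde\pi(t)\big(\tilde H(t)-h(t)\big)=-\operatorname{Cov}\big(e(\tilde X),\mathbf 1\{\tilde X>t\}\big). \tag{14}$$

Consider an increase of size $\epsilon$ in a single coordinate.

- For $\delta_i$, the function $e$ is $O(\epsilon)$ on an interval of length $\epsilon$ and zero elsewhere. The right side of (14) is $O(\epsilon^2)$.
- For $\lambda_i$, we have $e(t)=\epsilon\int_{\delta_i}^\infty\mathbf 1\{t>s\}h'(s)\,ds$. To first order, the right side is $-\epsilon\int_{\delta_i}^\infty K(t,s)h'(s)\,ds$.
- For $\eta_i$, we have $e(t)=-\epsilon\lambda_i\mathbf 1\{t\ge\delta_i\}$. To first order, the right side is $\epsilon\lambda_iK(t,\delta_i)$.

By the first case, the Jacobian of the equations with respect to the thresholds is diagonal, with entries $h'(\delta_j)>0$. The implicit function theorem and the other two cases give (3) and (4). ∎

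## Appendix C: Proof of Lemma 3

By (1) and (5),
$$N(t):=\operatorname{Cov}\big(\varphi(X),\mathbf 1\{X>t\}\big)=\pi(t)h'(t)z(t).$$
The derivative of $A=\int\varphi S/\int S$ in any parameter is the covariance of $\varphi(X)$ with the corresponding derivative of $\ln S$, evaluated at $X$. Here $\ln S(t)=-\sum_j\lambda_j(t-\delta_j)^+$. With all other coordinates held fixed, we obtain
$$\frac{\partial A}{\partial\delta_j}=\lambda_jN(\delta_j),\qquad \frac{\partial A}{\partial\lambda_i}=-\int_{\delta_i}^\infty N(s)\,ds .$$
The chain rule and (3) now give
$$\frac{\partial A_\varphi}{\partial\lambda_i}=-\int_{\delta_i}^\infty h'(s)\Big(\pi(s)z(s)-\sum_j\lambda_jK(s,\delta_j)z(\delta_j)\Big)ds=-\int_{\delta_i}^\infty w(s)h'(s)\,ds .\qquad∎$$
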